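# Variable Selection Lowers the Service Level of the Feature-Based Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal newsvendor meets demand with probability $\tau=b/(b+h)$. This paper asks whether a policy learned under a hard cardinality constraint does so. When $d$ of $D$ features are selected from $n$ observations, the in-sample service level is within $(d+1)/n$ of $\tau$. Convex methods of the same sparsity keep this accuracy out of sample, in expectation. We show that the cardinality-constrained policy does not. For independent Gaussian features, we derive its exact limit when $d/n\to0$ and $d\log(D/d)/n$ tends to a constant. Without ridge regularization, the shortfall in service level is, to first order, $(2\tau-1)\,d\log(D/d)/n$ times the false discovery proportion, regardless of the noise density. For Gaussian noise and $b>h$, every positive false discovery proportion causes a shortfall, and the service level has a ceiling below one that no shortage cost can lift. For equal-magnitude signals, we find the sharp sample size at which the service level is met.

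## 1. Introduction

A newsvendor who pays $b$ per unit short and $h$ per unit left over should meet demand with probability $\tau=b/(b+h)$. This probability, the *service level*, is often what a firm actually promises, and the cost ratio is then chosen to produce it. When orders are linear in features (Ban and Rudin 2019), minimizing the empirical cost is quantile regression (Koenker and Bassett 1978), and the fitted policy covers about a fraction $\tau$ of past demands.

Yuan and Wang (2026) restrict such a policy to at most $d$ of the $D$ available features. They give exact and approximate algorithms, and bound the estimation error by a multiple of $\sqrt{d\log(eD/d)/n}$. They do not study the service level. Their bound cannot give the direction of an error in it, and says little unless $d\log(D/d)/n$ is very small. This ratio is about $0.1$ in their retail study with $d=50$, and reaches $0.37$ in their synthetic instances.

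One might expect the service level to depend only on the smaller ratio $d/n$. This is true in sample, and it is true out of sample for convex methods such as the Lasso (Proposition 1). The cardinality constraint is not convex, however, which leads to our question:

> **What service level does the cardinality-constrained newsvendor policy actually deliver?**

We answer it in three steps.

(I) **Exact limit.** When $D/d\to\infty$ and $d\log(D/d)/n\to\alpha$, we determine the optimal value, intercept and service level of the global optimizer through a scalar rate-distortion problem.

(II) **A universal first-order law.** Without ridge regularization and for small $\alpha$, each falsely selected feature costs $(2\tau-1)\log(D/d)/n$ in service level. This is $2\log(D/d)$ times the known cost of a feature fixed in advance.

(III) **Shortfall, ceiling and threshold.** For Gaussian noise, we prove the sign of the error for every $\alpha$ and every ridge parameter. We show that raising $b$ cannot push the service level above a ceiling. We also find a sharp threshold that governs both support recovery and the service level.

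### 1.1. Related Works

**Coverage of Quantile Regression.** The closest result is due to Bai et al. (2021). For quantile regression on $d$ Gaussian features without selection, they show that coverage is $\tau-(\tau-\frac12)d/n$ to first order when $d/n$ tends to a small constant. Gibbs et al. (2025) relate leave-one-out coverage to dual variables under convex regularization and develop corrections. They also observe numerically that raising the nominal level stops working when $d/n$ is large. Both analyses rely on convexity, and the bias they describe disappears as $d/n\to0$. The bias found here persists in that limit.

**Best Subset Selection.** Searching over supports is known to inflate degrees of freedom (Tibshirani 2015) and goodness of fit (Fan and Zhou 2016). For $n$ of order $d\log(D/d)$, sharp results are known for least squares with binary coefficients (Reeves et al. 2019, Gamarnik and Zadik 2022). We treat an asymmetric nonsmooth loss, free coefficients and an intercept, and we locate the optimizer as well as the optimal value.

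**Lossy Compression.** Our limiting cost is the distortion of an independent Gaussian codebook (Dembo and Kontoyiannis 2002). Venkataramanan and Tatikonda (2017) showed by a refined second-moment method that sparse combinations of Gaussian columns attain the Gaussian rate-distortion function under squared error. We borrow their block codebook and the idea of counting only well-behaved solutions. Our truncation rests on an entropy inequality in the style of Han (1978), which lets it handle the newsvendor loss. We amplify the resulting probability by concentration, as in Frieze (1990).

**Notations.** The standard normal density and distribution function are $\phi$ and $\Phi$, and $z=\Phi^{-1}(\tau)$. The variables $G,G'$ are standard normal and independent of everything else. We write $\mathrm{KL}$ for relative entropy, $[k]=\{1,\dots,k\}$, and $\mathbf X$ for the $n\times D$ data matrix. "With high probability" means with probability tending to one.

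## 2. Problem Setup

Let $(x_i,y_i)$, $i\in[n]$, be i.i.d. copies of a feature-demand pair $(X,Y)$. Put $\rho'(r)=\tau-\mathbf 1\{r\le0\}$ and $\rho(r)=r\rho'(r)$. After division by $b+h$, the problem of Yuan and Wang (2026) with ridge parameter $\gamma$ is

$$
\min_{\omega,c:\ \|\omega\|_0\le d}\ F(\omega,c):=\frac1n\sum_{i=1}^n\rho(y_i-\omega^\top x_i-c)+\frac\lambda2\|\omega\|_2^2,\qquad \lambda=\frac1{\gamma(b+h)}. \tag{1}
$$

We keep $\tau$ and $\lambda$ fixed as $n$ grows, and allow $\lambda=0$. Let $(\hat\omega,\hat c)$ be any measurable global optimizer. The service level of a policy, evaluated on a fresh observation, is

$$\mathrm{SL}(\omega,c)=\mathbb P(Y\le\omega^\top X+c).$$

The following benchmarks are essentially known. Part (I) goes back to Koenker and Bassett (1978), and Part (II) uses the leave-one-out observation of Gibbs et al. (2025). Appendix A gives a short proof.

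**Proposition 1 (In-Sample and Convex Benchmarks).** *Suppose $Y$ has a conditional density given $X$.*

*(I) Almost surely, $(\hat\omega,\hat c)$ covers a fraction of the training demands between $\tau$ and $\tau+(d+1)/n$.*

*(II) Let $\Omega$ be convex. Let $(\omega_N,c_N)$ be a minimizer of $\sum_{i\le N}\rho(y_i-\omega^\top x_i-c)+\Omega(\omega)$, chosen symmetrically in the data. Then*
$$|\mathbb E\,\mathrm{SL}(\omega_n,c_n)-\tau|\le\frac{1+\mathbb E\|\omega_{n+1}\|_0}{n+1}.$$

Section 3 derives the limit of Problem (1). Section 4 uses it to show that Part (II) fails under a cardinality constraint.

## 3. Exact Limit of the Selected Policy

**Assumption 1 (Data and Scaling).**

(I) $X\sim\mathcal N(0,I_D)$ and $Y=(\omega^*)^\top X+\varepsilon$, with $\varepsilon$ independent of $X$. The support $S^*$ of $\omega^*$ satisfies $1\le|S^*|\le d$, and $\|\omega^*\|_2$ stays bounded.

(II) The law of $\varepsilon$ is fixed and $\mathbb E|\varepsilon|<\infty$. Its density is bounded, continuous, and positive at its $\tau$-quantile.

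(III) $d\to\infty$, $D/d\to\infty$, and $d\log(D/d)/n\to\alpha\in(0,\infty)$.

The noise need not be centered, so it includes any true intercept. Part (III) implies $d/n\to0$.

An error of size $s$ in the coefficients of the relevant features leaves the effective noise $W_s=\varepsilon+sG'$. A unit combination of irrelevant features is an independent standard normal on new data. On the training data, selection can make it depend on $W_s$. For a variable $U$ defined jointly with $W_s$, we measure this dependence by

$$\mathcal K(U)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid W_s)\,\|\,\mathcal N(0,1)\big).$$

For $s,\sigma,a\ge0$ and $c\in\mathbb R$, define

$$V(s,c,\sigma,a)=\inf\{\mathbb E\rho(W_s-c-\sigma U):\ \mathcal K(U)\le a\}, \tag{2}$$

$$J(s,a)=\min_{c\in\mathbb R,\ \sigma\ge0}\Big\{V(s,c,\sigma,a)+\frac\lambda2\sigma^2\Big\}. \tag{3}$$

We write $j(a)$ for the value of (3) when $\lambda=0$ and $W_s$ is replaced by a standard normal variable.

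**Proposition 2 (The Limit Problem).** *Under Assumption 1(II),*
$$V(s,c,\sigma,a)=\sup_{\beta>0}\ -\frac1\beta\Big\{a+\mathbb E\log\mathbb E_G\,e^{-\beta\rho(W_s-c-\sigma G)}\Big\}. \tag{4}$$
*Problem (3) has a unique minimizer $(c(s,a),\sigma(s,a))$. The minimizer and $J$ are continuous, $J$ is strictly decreasing in $a$, and $\sigma(s,a)>0$ if and only if $a>0$.*

Appendix B contains the proof. The service level associated with (3) is the continuous function

$$\Psi(s,a)=\mathbb P\big(W_s\le c(s,a)+\sigma(s,a)G\big),\qquad \Psi(s,0)=\tau .$$

Let $\hat v$ be the restriction of $\hat\omega$ to $S^*$, and put

$$\hat s=\|\hat v-\omega^*\|_2,\qquad \hat\sigma=\|\hat\omega-\hat v\|_2,\qquad \hat p=1-\|\hat v\|_0/d .$$

Thus $\hat p$ is the share of the budget not spent on relevant features. When all $d$ slots are used, it is the false discovery proportion reported by Yuan and Wang (2026). For $v$ supported in $S^*$, let

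$$H_n(v)=J\big(\|v-\omega^*\|_2,\ \alpha(1-\|v\|_0/d)\big)+\frac\lambda2\|v\|_2^2 .$$

**Theorem 1 (Exact Limit).** *Under Assumption 1, $\hat s$ is bounded by a constant with high probability, and the following hold.*

*(I) $\hat c=c(\hat s,\alpha\hat p)+o_P(1)$ and $\hat\sigma=\sigma(\hat s,\alpha\hat p)+o_P(1)$. Consequently,*
$$\mathrm{SL}(\hat\omega,\hat c)=\Psi(\hat s,\alpha\hat p)+o_P(1).$$

*(II) Both $F(\hat\omega,\hat c)$ and $H_n(\hat v)$ equal $\inf_vH_n(v)+o_P(1)$.*

Appendix C contains the proof. Part (II) is a deterministic problem that decides how the budget is divided between signal and noise. Part (I) gives the service level that results.

## 4. The Service-Level Shortfall

### 4.1. A Universal First-Order Law

**Theorem 2 (First-Order Shortfall).** *Under Assumption 1(II), let $f_s$ be the density of $W_s$ at its $\tau$-quantile. As $a\downarrow0$, uniformly for $s$ in bounded sets,*
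$$\Psi(s,a)=\tau-(2\tau-1)\frac{f_s}{f_s+\lambda}\,a+o(a).$$

Appendix D contains the proof. For $\lambda=0$, the noise density cancels. Letting $n\to\infty$ and then taking $\alpha$ small, Theorems 1 and 2 give

$$\tau-\mathrm{SL}(\hat\omega,\hat c)\approx(2\tau-1)\cdot\hat p\cdot\frac{d\log(D/d)}n .$$

The intuition is as follows. The selected irrelevant features raise the order on training stockouts, in proportion to $b$, and lower it on the other observations, in proportion to $h$. If $b>h$, they remove more training stockouts than they create. The intercept is fitted with this help in place, and new data do not receive it.

### 4.2. Gaussian Noise

For Gaussian noise we can go beyond small $a$. Let $\ell(a)$ be the positive root of $5\phi(\ell)=a\ell$, and put $\Gamma(a)=\ell(a)+\sqrt{2a}/\ell(a)$. The results of this subsection are proved in Appendices E and F.

**Theorem 3 (Strict Shortfall and Stockout Floor).** *Let $\varepsilon$ be Gaussian with variance $\nu^2>0$, and let $\tau>1/2$.*

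*(I) For all $\lambda\ge0$, $s\ge0$ and $a>0$, we have $\frac12<\Psi(s,a)<\tau$.*

*(II) If $\lambda=0$, then $\Psi(s,a)=\Psi_\tau(a)$ depends only on $\tau$ and $a$, and $\Psi_\tau(a)\to\frac12$ as $a\to\infty$.*

*(III) If $\lambda=0$, then for every $a>0$,*
$$1-\Phi(\Gamma(a))\ \le\ \inf_{1/2<\tau<1}\{1-\Psi_\tau(a)\}\ \le\ 1-e^{-a}.$$
*As $a\downarrow0$, the two bounds are asymptotic to $a/5$ and $a$.*

If $|S^*|\le(1-\eta)d$ for a fixed $\eta>0$, then $\hat p\ge\eta$. By Part (I), the policy then misses its service level by a constant, however strong the signal is. If $|S^*|=o(d)$ and $\lambda=0$, its service level converges to $\Psi_\tau(\alpha)$. In that case Part (III) shows that, for small $\alpha$, the lowest stockout probability obtainable by tuning $b$ is of order $d\log(D/d)/n$.

A ceiling also exists with ridge regularization, and even when the budget equals the true sparsity.

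**Corollary 1 (Service-Level Ceiling).** *Under Assumption 1 and the conditions of Theorem 3, let $\nu_n^2=\nu^2+\|\omega^*\|_2^2$. Then*
$$\mathrm{SL}(\hat\omega,\hat c)\le\Phi\left(\frac{\nu_n\Gamma(\alpha)}{\nu}+\frac{\nu_n^2}{2\gamma h\,\nu\,\ell(\alpha)^2}\right)+o_P(1),$$
*where the second summand is zero if $\lambda=0$. The argument of $\Phi$ does not depend on $b$.*

For a correct budget and equal-magnitude coefficients, the transition is sharp.

**Corollary 2 (Sharp Threshold).** *In the setting of Corollary 1, suppose that $\lambda=0$, $|S^*|=d$, the nonzero entries of $\omega^*$ have equal magnitude, and $\mathrm{SNR}=\|\omega^*\|_2^2/\nu^2$ is fixed. Define*
$$\alpha^*=\sup\Big\{\alpha'\ge0:\ \sqrt{1+p\,\mathrm{SNR}}\ j(\alpha'p)\ge j(0)\ \text{ for all }p\in[0,1]\Big\}.$$
*If $\alpha<\alpha^*$, then $\hat p\to0$ and $\mathrm{SL}(\hat\omega,\hat c)\to\tau$ in probability. If $\alpha>\alpha^*$, there is $\eta>0$ such that $\hat p\ge\eta$ and $\mathrm{SL}(\hat\omega,\hat c)\le\tau-\eta$ with high probability. Moreover,*
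$$\frac{\phi(z)^2\,\mathrm{SNR}}{2(1+\mathrm{SNR})}\le\alpha^*\le\frac12\log(1+\mathrm{SNR}),$$
*and $\alpha^*\to0$ as $\tau\to1$.*

**Remark 1 (Restoring the Service Level).** Refitting the intercept on the training data cannot help, since it is already optimal there. The standard holdout correction (Romano et al. 2019) does work. Reserve $n_0$ observations, with $n_0\to\infty$ and $n_0=o(n)$, and reset the intercept so that a fraction $\tau$ of them is covered. The service level then tends to $\tau$, and $\alpha$ is unchanged.

## 5. Conclusion

The service level of the cardinality-constrained newsvendor is governed by the number of supports searched, and can be wrong even when the number of fitted coefficients is negligible. We determined its limit, a universal first-order shortfall, and, for Gaussian noise, a ceiling and a sharp threshold.

The results are asymptotic, and concern the global optimizer with independent Gaussian features. We have not established a convergence rate or tested the formulas numerically. Correlated features remain open, as do the greedy and rounding algorithms of Yuan and Wang (2026).

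## References

- Bai Y, Mei S, Wang H, Xiong C (2021) Understanding the under-coverage bias in uncertainty estimation. arXiv:2106.05515.
- Ban GY, Rudin C (2019) The big data newsvendor: Practical insights from machine learning. *Oper. Res.* 67.
- Birnbaum ZW (1948) On random variables with comparable peakedness. *Ann. Math. Statist.* 19.
- Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Dembo A, Kontoyiannis I (2002) Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48.
- Fan J, Zhou WX (2016) Guarding against spurious discoveries in high dimensions. *J. Mach. Learn. Res.* 17.
- Frieze AM (1990) On the independence number of random graphs. *Discrete Math.* 81.
- Gamarnik D, Zadik I (2022) Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* 50.
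- Gibbs I, Cherian JJ, Candès EJ (2025) Correcting the coverage bias of quantile regression. arXiv:2511.00820.
- Han TS (1978) Nonnegative entropy measures of multivariate symmetric correlations. *Inform. Control* 36.
- Koenker R, Bassett G (1978) Regression quantiles. *Econometrica* 46.
- Ledoux M (2001) *The Concentration of Measure Phenomenon*. AMS.
- McCann RJ (1997) A convexity principle for interacting gases. *Adv. Math.* 128.
- Reeves G, Xu J, Zadik I (2019) The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- Romano Y, Patterson E, Candès EJ (2019) Conformalized quantile regression. *NeurIPS*.
- Tibshirani RJ (2015) Degrees of freedom and model search. *Statist. Sinica* 25.
- Venkataramanan R, Tatikonda S (2017) The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. *IEEE Trans. Inform. Theory* 63.
- Yuan Z, Wang J (2026) Variable selection for feature-based newsvendor. arXiv:2609.01544.

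---

# Appendix

The loss $\rho$ is convex and 1-Lipschitz, and $\rho(r)\ge m|r|$ with $m=\min\{\tau,1-\tau\}$. We use four standard facts.

**(F1)** Suppose a law has a log-concave density with respect to the standard Gaussian measure, and $\psi$ is $L$-Lipschitz. Then $\mathbb Ee^{t(\psi-\mathbb E\psi)}\le e^{t^2L^2/2}$ for all $t$ (Ledoux 2001, Chapter 5). Hence $\mathrm{Var}\,\psi\le L^2$, and each tail at distance $x$ from the mean has probability at most $e^{-x^2/(2L^2)}$.

**(F2)** If $\psi(w,\cdot)$ is 1-Lipschitz for each $w$, then $|\mathbb E\psi(W_s,U)-\mathbb E\psi(W_s,G)|\le\sqrt{2\mathcal K(U)}$. This follows from (F1), the variational formula for relative entropy, and Jensen's inequality.

**(F3)** An $n\times k$ standard Gaussian matrix has norm above $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001). The unit sphere and unit ball of $\mathbb R^k$ have $\eta$-nets of size at most $(1+2/\eta)^k$.

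**(F4)** If $c^2+\sigma^2=1$, then $\mathbb Ee^{-\beta|c+\sigma G|}\le4/\beta$. Indeed, the law of $c+\sigma G$ has density at most one on $[-\frac14,\frac14]$, as one checks separately for $\sigma\ge\frac12$ and $\sigma<\frac12$. So $\mathbb P(|c+\sigma G|\le t)\le4t$ for all $t\ge0$.

## A. Proof of Proposition 1

Almost surely, no policy with $k$ features fits $k+2$ observations exactly, since their demands would have to lie in one of finitely many proper subspaces. Consider a fit to $N$ observations with $N_-$ negative and $N_0$ zero residuals. Optimality of the intercept gives $N_-\le N\tau\le N_-+N_0$. This proves (I).

For (II), take $N=n+1$. Let $r_i$ be the $i$-th residual as a function of the policy, and let $L_{-i}$ be the objective without observation $i$. If $r_i>0$ at the full fit, then that fit is a local, hence global, minimizer of the convex function $L_{-i}+\tau r_i$. Therefore $r_i$ is at least as large at any minimizer of $L_{-i}$. Likewise, negative residuals stay negative.

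The number of observations covered by their leave-one-out fits thus lies in $[N_-,N_-+N_0]$, as does $N\tau$. Its expectation is $N\,\mathbb E\,\mathrm{SL}(\omega_n,c_n)$, and $N_0\le1+\|\omega_N\|_0$. $\square$

## B. Proof of Proposition 2

Write $W=W_s$ and, for $\sigma>0$, $T=(W-c)/\sigma$. Define the probability density

$$g_{\kappa,t}(u)\propto\phi(u)e^{-\kappa\rho(t-u)},\qquad\text{and put}\qquad\pi_\kappa(t)=\int_t^\infty g_{\kappa,t}(u)\,du .$$

Subscripts $\kappa,t$ on a moment mean that $U$ has density $g_{\kappa,t}$.

**The inner problem.** Let $A(\kappa)=\mathbb E\log\mathbb E_Ge^{-\kappa\rho(T-G)}$. By (F1), $A''(\kappa)=\mathbb E\,\mathrm{Var}_{\kappa,T}\,\rho(T-U)\in(0,1]$. Every $U$ with $\mathcal K(U)<\infty$ satisfies

$$\kappa\,\mathbb E\rho(T-U)+\mathcal K(U)=-A(\kappa)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid W)\,\|\,g_{\kappa,T}\big). \tag{5}$$

If $U$ has conditional density $g_{\kappa,T}$, then $\mathbb E\rho(T-U)=-A'(\kappa)$, and $\mathcal K(U)$ equals

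$$K(\kappa):=\kappa A'(\kappa)-A(\kappa)=\int_0^\kappa xA''(x)\,dx. \tag{6}$$

As $\kappa\to\infty$, $g_{\kappa,t}$ converges weakly to a point mass. Lower semicontinuity of relative entropy and Fatou's lemma give $K(\kappa)\to\infty$. So for $a>0$ there is a unique $\kappa>0$ with $K(\kappa)=a$.

By (5), $g_{\kappa,T}$ is then the unique optimal conditional law in (2). In particular the constraint is tight, and $V$ is strictly decreasing in $a$ when $\sigma>0$. Identity (5) also gives (4), with the supremum attained at $\beta=\kappa/\sigma$. For $a=0$, (4) follows by letting $\beta\to0$. For $\sigma=0$, it follows by letting $\beta\to\infty$.

**Continuity and existence.** By (4), $V$ is 1-Lipschitz in $s$ and in $c$, and convex and nonincreasing in $a$. By (F2), it is $(1+\sqrt{2a})$-Lipschitz in $\sigma$, and

$$V(s,c,\sigma,a)\ge V(s,c,\sigma,0)-\sigma\sqrt{2a}. \tag{7}$$

Hence $V$ is jointly continuous. Let $R=\sqrt{c^2+\sigma^2}>0$. In (4), use $\rho(W-c-\sigma G)\ge m|c+\sigma G|-m|W|$, (F4), and $\beta=4e^{a+1}/(mR)$. This gives

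$$V\ge mRe^{-a-1}/4-m\,\mathbb E|W|.$$

So minimizers of (3) exist and are bounded locally uniformly in $(s,a)$.

**Positivity.** Let $q$ be the $\tau$-quantile of $W$, which is the unique minimizer of $c\mapsto\mathbb E\rho(W-c)$. For $a=0$ we have $V=\mathbb E\rho(W-c-\sigma G)$, so $(q,0)$ is the unique minimizer of (3).

For $a>0$, the variable $U=G+t\rho'(W-q)$ is feasible for small $t>0$. The derivative of $\mathbb E\rho(W-q-\sigma U)+\lambda\sigma^2/2$ at $\sigma=0$ is $-t\tau(1-\tau)<0$. Thus $J(s,a)<J(s,0)$ and every minimizer has $\sigma>0$. It follows that $J$ is strictly decreasing in $a$.

**Uniqueness.** We use displacement convexity (McCann 1997). Let $a>0$, and let $(c_1,\sigma_1)$ and $(c_2,\sigma_2)$ be minimizers. Realize their optimal variables as $\theta_1(W,G)$ and $\theta_2(W,G)$, where each $\theta_i(w,\cdot)$ is an increasing $C^1$ bijection with positive derivative. For any such map, a change of variables gives

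$$\mathcal K(\theta(W,G))=\mathbb E\big[\theta^2/2-G^2/2-\log\partial_G\theta\big],$$

which is strictly convex in $\theta$. Hence $\bar\theta=(\sigma_1\theta_1+\sigma_2\theta_2)/(\sigma_1+\sigma_2)$ is feasible.

At the midpoint of the two minimizers, the residual produced by $\bar\theta$ is the average of the two residuals. By convexity of $\rho$, the midpoint is a minimizer and $\bar\theta$ is optimal for it. Its constraint is therefore tight, which forces $\theta_1=\theta_2$ almost surely.

The only kink of $\log g_{\kappa,t}$ is at $t$, so $(W-c_1)/\sigma_1=(W-c_2)/\sigma_2$ almost surely. As $W$ is not constant, the minimizers coincide. Continuity of the minimizer and of $J$ follows from uniqueness and local boundedness. $\square$

We record the optimality conditions for later use.

**Lemma 1 (Optimality Conditions).** *For all $\kappa>0$ and $t$, $\mathbb E_{\kappa,t}U=\kappa(\tau-\pi_\kappa(t))$. At the optimum of (3) with $a>0$,*
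$$\mathbb E\pi_\kappa(T)=\tau,\qquad\mathbb EU=0,\qquad\kappa\tau(1-\tau)=\lambda\sigma+\mathbb Eg_{\kappa,T}(T). \tag{8}$$

*Proof.* For $u\neq t$ we have $g_{\kappa,t}'(u)=(\kappa\rho'(t-u)-u)g_{\kappa,t}(u)$. Integrating gives the first claim. Integrating against $\rho'(t-u)$ gives

$$g_{\kappa,t}(t)=\mathbb E_{\kappa,t}\big[\kappa\rho'(t-U)^2-U\rho'(t-U)\big].$$

The feasible set in (2) does not depend on $(c,\sigma)$. We may therefore hold the optimal $U$ fixed and differentiate in $c$ and $\sigma$. This gives $\mathbb E\rho'(T-U)=0$ and $\mathbb E[U\rho'(T-U)]=\lambda\sigma$. The first equation says $\mathbb E\pi_\kappa(T)=\tau$, and implies $\mathbb E\rho'(T-U)^2=\tau(1-\tau)$. Averaging the two identities over $T$ yields the rest of (8). $\square$

## C. Proof of Theorem 1

Since $\binom D{2d}\le e^{2\alpha n+o(n)}$, (F3) shows that with high probability

$$\tfrac1n\|\mathbf X\Delta\|_1\le n^{-1/2}\|\mathbf X\Delta\|_2\le C\|\Delta\|_2\quad\text{whenever }\|\Delta\|_0\le2d, \tag{9}$$

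where $C=2+2\sqrt\alpha$.

**Lemma 2 (Boundedness).** *There is a constant $B$ such that $\|(\hat\omega-\omega^*,\hat c)\|_2\le B$ with high probability.*

*Proof.* For a fixed unit vector $(\Delta,c)$, Markov's inequality and (F4) with $\beta=1/t$ give

$$\mathbb P\big(\tfrac1n\|\mathbf X\Delta+c\mathbf 1\|_1\le t\big)\le(4et)^n.$$

Take $t=e^{-2\alpha-2}/4$. The unit vectors with $\|\Delta\|_0\le2d$ have a net of mesh $t/(2C+2)$, built support by support, of size $e^{2\alpha n+o(n)}$. A union bound and (9) show that, with high probability,

$$\tfrac1n\|\mathbf X\Delta+c\mathbf 1\|_1\ge\tfrac t2\|(\Delta,c)\|_2\quad\text{whenever }\|\Delta\|_0\le2d.$$

Therefore

$$m\Big(\frac t2\|(\hat\omega-\omega^*,\hat c)\|_2-\frac1n\sum_i|\varepsilon_i|\Big)\le F(\hat\omega,\hat c)\le F(\omega^*,0).$$

The law of large numbers finishes the proof. $\square$

Let $\mathcal U_k$ be the set of unit vectors with at most $k$ nonzero entries, all outside $S^*$. For $\xi$ supported in $S^*$, define

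$$M_n(\xi,c,\sigma,k)=\min_{u\in\mathcal U_k}\frac1n\sum_i\rho(\varepsilon_i+\xi^\top x_i-c-\sigma u^\top x_i).$$

**Lemma 3 (Best Fit by Irrelevant Features).** *For every $B>0$,*
$$\sup_{\|\xi\|_2,\,|c|,\,\sigma\le B,\ k\in[d]}\big|M_n(\xi,c,\sigma,k)-V(\|\xi\|_2,c,\sigma,\alpha k/d)\big|=o_P(1).$$

*Proof.* We first prove pointwise convergence. Fix $s,c,\sigma$ and $p\in[0,1]$, and a deterministic $\xi$ of norm $s$. Put $k=\max\{1,\lceil pd\rceil\}$ and $a=\alpha p$. The case $\sigma=0$ is the law of large numbers, so let $\sigma>0$.

The variables $t_i=(\varepsilon_i+\xi^\top x_i-c)/\sigma$ are i.i.d. copies of $T$, independent of the irrelevant columns. We condition on them in Steps 1 to 3, and write

$$\bar M=M_n/\sigma=\min_{u\in\mathcal U_k}\frac1n\sum_i\rho(t_i-u^\top x_i).$$

*Step 1: Lower bound.* Fix $\kappa,\eta>0$. Let $A_n=\frac1n\sum_i\log\mathbb E_Ge^{-\kappa\rho(t_i-G)}$, which tends to $A(\kappa)$ in probability. For fixed $u\in\mathcal U_k$, Markov's inequality gives

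$$\mathbb P\Big(\frac1n\sum_i\rho(t_i-u^\top x_i)\le-\frac{A_n+a+\eta}\kappa\Big)\le e^{-n(a+\eta)}.$$

Since $\log\binom Dk\le k\log(D/d)+d$, the set $\mathcal U_k$ has a support-by-support $\eta$-net of size at most $e^{na+o(n)}$. By a union bound and (9), $\bar M\ge-(A_n+a+\eta)/\kappa-C\eta$ with high probability. By (4), $M_n\ge V-o_P(1)$.

If $a=0$, any fixed $u$ gives the matching upper bound. Assume now that $a>0$.

*Step 2: A change of measure.* Fix $\kappa>0$ with $K(\kappa)<a$. In probability,

$$K_n:=\frac1n\sum_i\mathrm{KL}(g_{\kappa,t_i}\|\phi)\to K(\kappa),\qquad e_n:=\frac1n\sum_i\mathbb E_{\kappa,t_i}\rho(t_i-U)\to-A'(\kappa).$$

Choose $k$ disjoint blocks of $L=\lfloor(D-d)/d\rfloor$ irrelevant features. Since $k\log L/n\to a$, we may assume $e^{nK_n/k}\le L$.

For a choice $\mathbf j$ of one feature per block, let $u_{\mathbf j}$ have entries $k^{-1/2}$ on the chosen features and zero elsewhere. Define

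$$Z_{\mathbf j}=\prod_{i=1}^n\frac{g_{\kappa,t_i}(u_{\mathbf j}^\top x_i)}{\phi(u_{\mathbf j}^\top x_i)}.$$

For $I\subseteq[k]$, let $Z_{\mathbf j,I}$ be the conditional expectation of $Z_{\mathbf j}$ given the chosen columns in the blocks $I$.

Let $Q$ be the law of the $k$ chosen columns that has density $Z_{\mathbf j}$ with respect to Gaussian measure. This density is log-concave, and the columns are exchangeable under $Q$. The number $R_{|I|}=\mathbb E_Q\log Z_{\mathbf j,I}$ is the relative entropy of $|I|$ of the columns with respect to Gaussian measure.

By the chain rule, $R_{l+1}-R_l$ is the expected relative entropy of one column conditional on $l$ others. It is nondecreasing in $l$, by exchangeability and convexity of relative entropy. As $R_0=0$ and $R_k=nK_n$, we get $R_l\le nK_nl/k$.

Define the event

$$\mathcal G_{\mathbf j}=\Big\{\frac1n\sum_i\rho(t_i-u_{\mathbf j}^\top x_i)\le e_n+\eta\Big\}\cap\bigcap_{I\subseteq[k]}\Big\{\log Z_{\mathbf j,I}\le\frac{nK_n|I|}k+n\eta\Big\}.$$

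In Frobenius norm, the average loss is $n^{-1/2}$-Lipschitz and $\log Z_{\mathbf j}$ is $\kappa\sqrt n$-Lipschitz. Integrating out columns preserves the latter bound, so it also holds for $\log Z_{\mathbf j,I}$. By (F1) and $k=o(n)$, for large $n$,

$$Q(\mathcal G_{\mathbf j})\ge1-e^{-n\eta^2/2}-2^ke^{-n\eta^2/(2\kappa^2)}\ge\tfrac12 .$$

*Step 3: Upper bound.* Let $\mathcal Z=\sum_{\mathbf j}Z_{\mathbf j}\mathbf 1_{\mathcal G_{\mathbf j}}$, so that $\mathbb E\mathcal Z\ge L^k/2$. If $\mathbf j$ and $\mathbf j'$ agree exactly on the blocks $I$, then

$$\mathbb E[Z_{\mathbf j}\mathbf 1_{\mathcal G_{\mathbf j}}Z_{\mathbf j'}]=\mathbb E[Z_{\mathbf j}\mathbf 1_{\mathcal G_{\mathbf j}}Z_{\mathbf j,I}]\le L^{|I|}e^{n\eta}.$$

There are at most $L^{2k-|I|}$ such pairs, so $\mathbb E\mathcal Z^2\le2^kL^{2k}e^{n\eta}$. By the Cauchy–Schwarz inequality, for large $n$,

$$\mathbb P(\bar M\le e_n+\eta)\ge\mathbb P(\mathcal Z>0)\ge2^{-k-2}e^{-n\eta}\ge e^{-2n\eta}.$$

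The variable $\bar M$ is an $n^{-1/2}$-Lipschitz function of the irrelevant columns. By (F1), $\mathbb E\bar M\le e_n+\eta+2\sqrt\eta$ and $\bar M-\mathbb E\bar M=o_P(1)$. Let $\eta\downarrow0$ and then $K(\kappa)\uparrow a$. Since $-\sigma A'(\kappa)\to V$, we obtain $M_n\le V+o_P(1)$.

*Step 4: Uniformity.* On the event (9), $M_n$ is $C$-Lipschitz in each of $\xi$, $c$ and $\sigma$. It is also nonincreasing in $k$, and $V$ is uniformly continuous on compact sets. Fix a unit vector $\xi_0$ supported in $S^*$. A finite grid in $(s,c,\sigma,p)$ then gives uniform convergence over all parameters with $\xi=s\xi_0$.

For general $\xi$, condition on the noise. The variables $M_n(\xi,c,\sigma,k)$ and $M_n(\|\xi\|_2\xi_0,c,\sigma,k)$ have the same law, and each is a $2B/\sqrt n$-Lipschitz function of $\mathbf X$. By (F1), they differ by more than $\eta$ with probability at most $4e^{-n\eta^2/(32B^2)}$. An $\eta$-net for $(\xi,c,\sigma)$, paired with all $k\in[d]$, has $e^{O(d)}=e^{o(n)}$ points. A union bound and the Lipschitz property complete the proof. $\square$

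**Proof of Theorem 1.** Lemma 2 bounds $\hat s$, $\hat c$ and $\hat\sigma$. Near-minimizers of $H_n$ are also bounded. Indeed, by (4), deleting $\varepsilon$ from $W_s$ changes $V$ by at most $\mathbb E|\varepsilon|$. Hence

$$H_n(v)\ge\|v-\omega^*\|_2\,j(\alpha)-\mathbb E|\varepsilon|,$$

while $H_n(\omega^*)$ is bounded. Here $j(\alpha)>0$ because the optimal residual has a density.

Write a feasible $\omega$ as $v+\sigma u$, where $v$ is supported in $S^*$, $u\in\mathcal U_k$ and $k=d-\|v\|_0$. By Lemma 3, uniformly over bounded $(v,c,\sigma)$, the minimum of $F$ over $u$ is

$$V(\|v-\omega^*\|_2,c,\sigma,\alpha k/d)+\frac\lambda2(\sigma^2+\|v\|_2^2)+o_P(1).$$

When $k=0$, only $\sigma=0$ is feasible. The formula still holds there, because $V$ does not depend on $a$ at $\sigma=0$. Nothing is lost by this restriction, because $\sigma(s,0)=0$. Consequently,

$$
\begin{aligned}
H_n(\hat v)&\le V(\hat s,\hat c,\hat\sigma,\alpha\hat p)+\frac\lambda2(\hat\sigma^2+\|\hat v\|_2^2)\\
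&\le F(\hat\omega,\hat c)+o_P(1)\le\inf_vH_n(v)+o_P(1).
\end{aligned}
$$

This proves (II). It also shows that $(\hat c,\hat\sigma)$ solves (3) at $(\hat s,\alpha\hat p)$ to within $o_P(1)$. Continuity, compactness and uniqueness of the minimizer give the first claim of (I).

Finally, given the training data, $Y-\hat\omega^\top X$ has the law of $W_{\hat s}-\hat\sigma G$. Since the noise density is bounded, the service level is Lipschitz in $(\hat c,\hat\sigma)$. The second claim of (I) follows. $\square$

## D. Proof of Theorem 2

It suffices to consider a sequence $(s,a)\to(s_0,0)$ with $a>0$. Let $(c,\sigma,\kappa)$ be the optimal parameters, and let $q$ be the $\tau$-quantile of $W_{s_0}$. By Proposition 2, $(c,\sigma)\to(q,0)$. Hence $T\to\pm\infty$ almost surely, with the sign of $W_{s_0}-q$.

The density $f(s,\cdot)$ of $W_s$ is bounded and jointly continuous. The density of $T$ is $\sigma f(s,c+\sigma t)$, and $f(s,c+\sigma t)\to f_{s_0}$ for each $t$. The Lipschitz property of $\rho$ and Jensen's inequality give the envelope

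$$g_{x,t}(u)\le\phi(u)e^{1+|u|}\qquad(0\le x\le1,\ t\in\mathbb R). \tag{10}$$

**The multiplier.** As $t\to\pm\infty$, $\rho(t-u)-\rho(t)\to-\rho'(\pm1)u$, so $g_{x,t}$ tends to a normal density of variance one. By (10), $\mathrm{Var}_{x,t}\,\rho(t-U)\to\rho'(\pm1)^2$ uniformly in $x\in[0,1]$. Thus $A''\to\tau(1-\tau)$ uniformly on $[0,1]$. By (6), $\kappa\to0$ and

$$\kappa^2\tau(1-\tau)=(2+o(1))\,a.$$

**The scale.** By (10) and dominated convergence, $\mathbb Eg_{\kappa,T}(T)=\sigma(f_{s_0}+o(1))$. The last equation of (8) now yields

$$\sigma\kappa=\frac{(2+o(1))\,a}{f_{s_0}+\lambda}. \tag{11}$$

**The shortfall.** Since $\Psi=\mathbb E\pi_0(T)$, the first equation of (8) gives

$$\tau-\Psi=\sigma\int_{\mathbb R}\int_0^\kappa\partial_x\pi_x(t)\,dx\ f(s,c+\sigma t)\,dt.$$

Here $\partial_x\pi_x(t)=\mathrm{Cov}_{x,t}(\rho'(t-U),\rho(t-U))$. By (F1), its absolute value is at most $\sqrt{\pi_x(t)(1-\pi_x(t))}$. By (10), this is bounded by an integrable function of $t$, uniformly in $x\le1$. Moreover,

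$$\int_{\mathbb R}\mathrm{Cov}\big(\rho'(t-G),\rho(t-G)\big)\,dt=\frac12\Big[\mathrm{Var}\,\rho(t-G)\Big]_{t=-\infty}^{t=\infty}=\frac{\tau^2-(1-\tau)^2}2=\tau-\frac12 .$$

Dominated convergence gives $\tau-\Psi=\sigma\kappa\{(\tau-\frac12)f_{s_0}+o(1)\}$. Substituting (11) completes the proof. $\square$

## E. Proof of Theorem 3

By shifting $c$, we may assume $\mathbb E\varepsilon=0$.

### Part (I)

Let $(c,\sigma,\kappa)$ be optimal, and put $\delta=\tau-\frac12$. Under $g_{\kappa,t}$, the variable $U-t$ has density proportional to $\exp\{(\kappa\delta-t)x-\kappa|x|/2-x^2/2\}$. Hence $\pi_\kappa(t)=\Pi(\kappa\delta-t)$, where

$$\Pi(y)=\frac{\int_0^\infty e^{yx-\kappa x/2-x^2/2}\,dx}{\int_{\mathbb R}e^{yx-\kappa|x|/2-x^2/2}\,dx}.$$

This is the distribution function of a symmetric variable $\Xi$, which we take independent of the centered Gaussian $N=W_s/\sigma$. By (8) and the definition of $\Psi$,

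$$\tau=\mathbb P(N+\Xi\le c/\sigma+\kappa\delta),\qquad\Psi=\mathbb P(N+G\le c/\sigma). \tag{12}$$

Differentiating the first identity of Lemma 1 in $t$ gives $-\kappa\pi_\kappa'(t)=1-\mathrm{Var}_{\kappa,t}U<1$. So the symmetric variable $N+\Xi$ has density below $1/\kappa$, and $\mathbb P(N+\Xi\le\kappa\delta)<\frac12+\delta=\tau$. By (12), $c>0$ and $\Psi>\frac12$.

For the upper bound, let $\zeta^2=\mathrm{Var}(N+G)$. By (12), it suffices to show

$$\mathbb P(N+\Xi\le\zeta z+\kappa\delta)>\tau, \tag{13}$$

since this forces $c/\sigma<\zeta z$. Define the odd increasing bijection $\psi(y)=y+\kappa(\Phi(y)-\frac12)$.

*Step 1: $\Xi$ is more peaked than $\psi(G)$.* Fix $y>0$ and put $\chi=\Phi(y)>\frac12$. A change of variables gives

$$\frac{\Pi(\psi(y))}{1-\Pi(\psi(y))}=\frac\chi{1-\chi}\cdot\frac{\int_0^\infty e^{-\kappa r}f_+(r)\,dr}{\int_0^\infty e^{-\kappa r}f_-(r)\,dr},$$

where

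$$f_+(r)=\frac{\phi\big(y-r/(1-\chi)\big)}{\chi(1-\chi)},\qquad f_-(r)=\frac{\phi(y+r/\chi)}{\chi(1-\chi)}$$

are probability densities on $(0,\infty)$.

The function $\log(f_+/f_-)$ is a strictly concave quadratic that vanishes at zero with positive slope. So $f_+-f_-$ changes sign once, from positive to negative, and the ratio of the integrals exceeds one. Thus $\Pi(\psi(y))>\Phi(y)$. Equivalently, $\mathbb P(|\Xi|\le x)>\mathbb P(|\psi(G)|\le x)$ for all $x>0$.

For $t>0$, $\mathbb P(|N+x|\le t)$ is strictly decreasing in $|x|$. As in Birnbaum (1948), symmetry then gives

$$\mathbb P(N+\Xi\le t)>\mathbb P(N+\psi(G)\le t). \tag{14}$$

*Step 2: A reflection.* Put $G_1=(N+G)/\zeta$. Then $(G,G_1)$ is an exchangeable pair of standard normals with correlation $\varrho=1/\zeta\in(0,1)$. Consider

$$E=\{N+\psi(G)\le\zeta z+\kappa\delta\}=\{\zeta(G_1-z)+\kappa(\Phi(G)-\tau)\le0\}.$$

We compare $E$ with $\{G_1\le z\}$, which has probability $\tau$. For $x,y>0$, let $w(x,y)$ be the density of $(G,G_1)$ at $(z+x,z-y)$. Let

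$$\mathcal A=\{(x,y)\in(0,\infty)^2:\ \zeta y<\kappa(\Phi(z+x)-\tau)\},$$

and let $\mathcal A'$ be its image under $(x,y)\mapsto(y,x)$. Then

$$\mathbb P(\{G_1\le z\}\setminus E)=\int_{\mathcal A}w,\qquad\mathbb P(E\setminus\{G_1\le z\})\ge\int_{\mathcal A'}w.$$

The inequality uses exchangeability and $\tau-\Phi(z-y)\ge\Phi(z+y)-\tau$, which holds because $z>0$.

If $(x,y)\in\mathcal A$ and $x\le y$, then $(x,y)\in\mathcal A'$, because $\Phi$ is increasing. So $x>y$ on $\mathcal A\setminus\mathcal A'$. There $w(x,y)\le w(y,x)$, since

$$w(x,y)\propto\exp\Big\{-\frac{(2z+x-y)^2}{4(1+\varrho)}-\frac{(x+y)^2}{4(1-\varrho)}\Big\}.$$

Hence $\int_{\mathcal A}w\le\int_{\mathcal A'}w$, and $\mathbb P(E)\ge\tau$. Together with (14), this proves (13).

### Part (II)

If $\lambda=0$, Problem (3) is homogeneous in $(W_s,c,\sigma)$. Hence $J(s,a)=\sqrt{\nu^2+s^2}\,j(a)$, and $\Psi$ depends only on $(\tau,a)$.

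For any $\lambda\geq0$, the inequality $\rho(r)\ge-(1-\tau)r$ and the condition $\mathbb EU=0$ give $J\ge(1-\tau)c$. Since $c>0$,

$$\Psi(s,a)\le\Phi\left(\frac{J(s,a)}{(1-\tau)\sqrt{\nu^2+s^2}}\right). \tag{15}$$

This extends to $a=0$ by continuity.

Now let $W\sim\mathcal N(0,1)$, $\sigma=\sqrt{1-e^{-2a}}$ and $U=\sigma W+e^{-a}G$. Then $\mathcal K(U)=a$ and $W-\sigma U\sim\mathcal N(0,e^{-2a})$. Since $\min_c\mathbb E\rho(G-c)=\phi(z)=j(0)$, we get

$$j(a)\le\phi(z)e^{-a}. \tag{16}$$

Part (I), (15) and (16) show that $\Psi_\tau(a)\to\frac12$.

### Part (III)

Let $W\sim\mathcal N(0,1)$ and $\ell=\ell(a)$. Take $c=\ell$ and $\sigma=1/\ell$, so that $T=\ell(W-\ell)$. Given $W$, let $U$ be standard normal conditioned on $U\ge T$.

The density of $T$ is $\phi(\ell+t/\ell)/\ell\le e^{-t}\phi(\ell)/\ell$. Integration by parts gives

$$\mathcal K(U)=\mathbb E[-\log(1-\Phi(T))]\le\frac{\phi(\ell)}\ell\int_{\mathbb R}e^{-t}\frac{\phi(t)}{1-\Phi(t)}\,dt.$$

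The normal hazard rate is at most $2\phi(t)$ for $t\le0$, and at most $1+t$ for $t\ge0$. The integral is therefore at most $2\sqrt e\,\Phi(1)+2<5$, and $\mathcal K(U)\le a$.

The residual $W-c-\sigma U$ is never positive, and $\mathbb EU\le\sqrt{2a}$ by (F2). Thus

$$j(a)\le\mathbb E\rho(W-c-\sigma U)=(1-\tau)(\ell+\mathbb EU/\ell)\le(1-\tau)\Gamma(a). \tag{17}$$

By (15), $\Psi_\tau(a)\le\Phi(\Gamma(a))$ for every $\tau>\frac12$. As $a\downarrow0$, we have $\ell\to\infty$ and $1-\Phi(\Gamma(a))\sim\phi(\ell)/\ell=a/5$.

For the other bound, consider the event $\{U\ge T\}$ at the optimum of (3). It has probability $\tau$ under the optimal law, and probability $\Psi_\tau(a)$ when $U$ is an independent standard normal. The data-processing inequality gives

$$a\ge\tau\log\frac{\tau}{\Psi_\tau(a)}+(1-\tau)\log(1-\tau).$$

Hence $\liminf_{\tau\to1}\Psi_\tau(a)\ge e^{-a}$. $\square$

## F. Proofs of Corollaries 1 and 2

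**Proof of Corollary 1.** By Theorem 1(II),

$$J(\hat s,\alpha\hat p)\le H_n(\hat v)\le H_n(0)+o_P(1)=J(\|\omega^*\|_2,\alpha)+o_P(1).$$

The construction in (17), scaled by $\nu_n$, gives

$$J(\|\omega^*\|_2,\alpha)\le(1-\tau)\nu_n\Gamma(\alpha)+\frac{\lambda\nu_n^2}{2\ell(\alpha)^2}.$$

Since $\lambda=(1-\tau)/(\gamma h)$, the claim follows from (15) and Theorem 1(I). $\square$

**Proof of Corollary 2.** If $v$ vanishes on $pd$ coordinates of $S^*$, then $\|v-\omega^*\|_2^2\ge p\nu^2\,\mathrm{SNR}$. Equality holds when its other coordinates agree with $\omega^*$. By Theorem 1(II), $\hat p$ therefore minimizes the continuous function

$$p\mapsto\sqrt{1+p\,\mathrm{SNR}}\ j(\alpha p)$$

on $[0,1]$ to within $o_P(1)$.

If $\alpha<\alpha^*$, strict monotonicity of $j$ makes $p=0$ the unique minimizer. If $\alpha>\alpha^*$, then $p=0$ is not a minimizer. The claims about $\hat p$ follow. The claims about the service level then follow from Theorem 1(I), Theorem 3(I) and continuity of $\Psi_\tau$.

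Taking $p=1$ and using (16) gives the upper bound on $\alpha^*$. For the lower bound, (7) shows that for $2a\le\phi(z)^2$,

$$j(a)\ge\inf_{\sigma\ge0}\big\{\phi(z)\sqrt{1+\sigma^2}-\sigma\sqrt{2a}\big\}=\sqrt{\phi(z)^2-2a}.$$

Let $\alpha'=\phi(z)^2\,\mathrm{SNR}/(2(1+\mathrm{SNR}))$. The function $(1+p\,\mathrm{SNR})(1-2\alpha'p/\phi(z)^2)$ is concave in $p$ and equals one at $p=0$ and $p=1$. Hence $\alpha^*\ge\alpha'$.

Finally, (17) gives $j(\alpha)/j(0)\le\Gamma(\alpha)(1-\tau)/\phi(z)$. For each fixed $\alpha>0$, this tends to zero as $\tau\to1$. Thus $\alpha^*\to0$. $\square$
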